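# Achieving Additive Sample Complexity in Online Reinforcement Learning by Learning the Action Grouping

Claude

*Autonomous unpublished manuscript*

## Abstract

Grouping similar actions makes reinforcement learning cheaper, but existing guarantees require the grouping, a list of candidate groupings, or a simulator. We remove all three requirements. Suppose that the $A$ actions of an MDP with $S$ states and horizon $H$ behave approximately like linear combinations of $d$ unknown prototypes. We give a polynomial-time online algorithm that reaches estimation error $\varepsilon$ in
$$\tilde O\big(\mathrm{poly}(d,H)\,(\kappa S+A)/\varepsilon^2\big)$$
episodes, whereas tabular learning needs order $SA/\varepsilon^2$. Here $\kappa$ bounds the leverage of the actions used by the policy we compete with. No condition number, separation, reachability or state incoherence is assumed. The dependence on $\kappa,S,A$ and $\varepsilon$ is optimal. A parameter-free version balances approximation and estimation error over all groupings at once. The dependence on $\kappa$ disappears when an exploratory policy is available. In particular, every rank-$d$ contextual bandit is learnable from $\tilde O(\mathrm{poly}(d)(S+A)/\varepsilon^2)$ samples.

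## 1 Introduction

Reinforcement learning (RL) in an unstructured Markov decision process (MDP) must try every action in every relevant state. Its sample complexity is therefore proportional to $SA$, even with a simulator (Azar et al., 2013; Zurek and Chen, 2026). This product is prohibitive when the actions are the users of a network or the items of a catalogue.

Such actions usually resemble one another. Li, Ju and Shroff (2023) exploit this by merging them into groups. They split the performance loss into an approximation error and an estimation error, and they propose choosing the grouping to balance the two. Their method takes its candidate groupings from an expert and its samples from a generative model.

A grouping is a special case of low rank in the $S\times A$ matrix of action values. Matrix estimation can learn such structure from about $S+A$ samples (Shah et al., 2020; Sam et al., 2023; Stojanovic et al., 2024). These methods also use a generative model, and their bounds deteriorate when the matrix is ill conditioned. An online learner has neither advantage. It sees only the states that it has learned to reach, and it needs the structure in order to reach them cheaply. This leads to our question: *can an agent that knows nothing about the grouping, and that must explore on its own, pay for the sum of the numbers of states and actions instead of their product?*

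The answer is yes, up to one unavoidable parameter that measures how unusual the useful actions are. Our contributions are the following.

- We give a polynomial-time online algorithm with sample complexity $\tilde O(\mathrm{poly}(d,H)(\kappa S+A)/\varepsilon^2)$ (Theorem 1). To our knowledge, this is the first additive guarantee for latent low-rank RL without a generative model.
- We prove an oracle inequality over all hard and soft groupings, with no candidate list (Corollary 1).
- We remove the condition number from the generative-model guarantees. Given an exploratory policy, we also remove every incoherence condition (Theorem 2).
- We show that the dependence on $\kappa,S,A$ and the sample size is tight (Proposition 1).

## 2 Related Work

**Known representations and abstractions.** Abstractions can be selected from a given list (Jiang et al., 2015; Li et al., 2023). With known features, efficient exploration under linear Bellman completeness was obtained for few actions by Golowich and Moitra (2024), for deterministic transitions by Mhammedi et al. (2026), and for general finite action sets by Fan (2026). We are given neither features nor a list.

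**Latent low-rank RL.** Shah et al. (2020) assume known anchor states and actions and a small discount factor. Sam et al. (2023) handle long horizons when the transitions, or the values of near-optimal policies, have low rank. They assume incoherence on both sides and a bounded condition number. Stojanovic et al. (2024) replace incoherence by spikiness, and keep the condition number. For contextual bandits, Lee et al. (2023) obtain additive bounds when the contexts form hard clusters. Jedra et al. (2024) treat incoherent, well-conditioned low-rank rewards.

**Techniques that we build on.** Our estimator writes one row as a weighted sum of other rows, as synthetic controls and synthetic interventions do (Abadie et al., 2010; Agarwal et al., 2020). It chooses the weights by minimizing a bias-aware confidence width (Donoho, 1994). Adaptive matrix completion under one-sided incoherence goes back to Krishnamurthy and Singh (2013). We use the $\varepsilon$-net argument of Haussler and Welzl (1987) and a leave-one-out leverage bound as in Cohen et al. (2015).

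The outer loop is policy search by dynamic programming (Bagnell et al., 2003). The exploration update is the reward-weighted update of Dayan and Hinton (1997), applied to optimistic estimates of uncertainty. It is related to the algorithm of Cover (1984).

## 3 System Model

### 3.1 MDP Preliminaries

An episodic MDP has states $\mathcal S$, actions $\mathcal A$ with $A\ge2$, horizon $H$, an initial distribution, kernels $P_h$ and mean rewards $r_h$. The last three are unknown. Rewards are nonnegative, and their sum from any step and state to the end of the episode is at most $1$.

We write $V_h^\pi$ and $Q_h^\pi$ for the value functions of a policy $\pi$, $J(\pi)$ for its expected return, and $J^*=\max_\pi J(\pi)$. The law of $s_h$ under $\pi$ is $\nu_h^\pi$. We view $(P_hV)(s,a)=\sum_{s'}P_h(s'|s,a)V(s')$ as an $S\times A$ matrix, with $P_HV=0$. Row $s$ of a matrix $M$ is $M_s$.

The learner plays $T$ episodes, each from the initial distribution, and then outputs a policy. The notation $\tilde O$ hides a fixed power of $\log(2SAHT/\delta)$, where $\delta$ is the failure probability.

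### 3.2 Action Grouping

For a subspace $U\subseteq\mathbb R^{\mathcal A}$, the *leverage* $\tau_U(a)$ is the least number such that
$$u(a)^2\le\tau_U(a)\cdot\frac1A\sum_bu(b)^2\qquad\text{for all }u\in U .$$
It is $A$ times the $a$-th diagonal entry of the orthogonal projector onto $U$. Its average over the actions is therefore $\dim U$.

Let $1\le d\le\kappa\le A$ and $0\le\beta\le1$. A matrix $M$ is **$(d,\kappa,\beta)$-grouped on $\mathcal C\subseteq\mathcal A$** if there are a subspace $U$ with $\dim U\le d$ and a matrix $M^\circ$ with rows in $U$ such that
$$\max_{s,a}|M(s,a)-M^\circ(s,a)|\le\beta,\qquad \tau_U(a)\le\kappa\ \text{ for all }a\in\mathcal C .$$

**Assumption 1.** There are sets $\mathcal C_1,\dots,\mathcal C_H\subseteq\mathcal A$ such that, for all $h$ and all $V:\mathcal S\to[0,1]$, the matrices $P_hV$ and $r_h+P_hV$ are $(d,\kappa,\beta)$-grouped on $\mathcal C_h$.

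The sets and subspaces are unknown, and the subspace may differ from matrix to matrix.

**Remark 1 (Hard groups).** For a partition into $d$ groups, let $U$ consist of the functions that are constant on groups. An action in a group of size $m$ has leverage $A/m$. One may take $\beta=\beta_P^*+\beta_R^*$, the sum of the deviation factors of Li et al. (2023).

**Remark 2 (Soft groups).** Suppose that $P_h(\cdot|s,a)=\sum_{i\le d}\phi_i(a)P_h^i(\cdot|s)$ and $r_h(s,a)=\sum_{i\le d}\phi_i(a)r_h^i(s)$ for unknown $\phi_i$. Then $U=\mathrm{span}\{\phi_i\}$ gives $\beta=0$. For example, let a scheduler serve one of $A$ users, each with its own success probability and its own value per packet. This gives $d\le3$, although no two actions need be alike.

**Remark 3 (Meaning of $\kappa$).** If $U$ is $\mu$-incoherent, one may take $\kappa=\mu d$ and $\mathcal C_h=\mathcal A$. For an arbitrary $U$, all but a fraction $d/\kappa$ of the actions have leverage at most $\kappa$.

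### 3.3 Online RL with an Unknown Grouping

Fix a sufficiently large absolute constant $C_0$, and set
$$\iota=\lceil C_0\log(2SAHT/\delta)\rceil,\qquad R=d\iota,\qquad L=2\iota\sqrt{\kappa d}.$$
The batch size $N\le T$ is a multiple of $4A\iota$, specified in Appendix A.

Our subroutine works with a matrix $M\in[0,1]^{S\times A}$ and an unknown distribution $\nu$. In one *round* it sees $s\sim\nu$, picks $a$, and observes a label in $[0,1]$ with mean $M(s,a)$.

Given sub-probability vectors $p_s$ on $\mathcal A$ and a weight $\omega\in(0,1]$, the operation $\mathrm{Measure}(p,\omega)$ runs $\lceil\omega N\rceil$ rounds. In state $s$ it plays $a$ with probability $p_s(a)$, and with the remaining probability it records the label $0$. For each $s$ it returns the mean label and the width $\sqrt{\iota/(1+n_s)}$, where $n_s$ is the number of visits to $s$. The mean is taken to be $0$ if $n_s=0$.

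The subroutine keeps a list $\mathcal J$ of *anchors*. These are state-independent sub-probability vectors $p$ with weights $\omega_p$. For a vector $x$ indexed by anchors, let
$$\|x\|_{\mathcal J}=\max_{p\in\mathcal J}\sqrt{\omega_p}\,|x(p)|.$$
For $u\in\mathbb R^{\mathcal A}$ we apply this with $u(p)=\langle p,u\rangle$.

**Algorithm 1: Certify.**

*Input:* access to $(\nu,M)$, and a rule for choosing distributions $p_s$ on $\mathcal A$. The rule is either a fixed policy or "greedy".

Order the actions uniformly at random as $a_1,\dots,a_A$. Put the point mass at $a_j$ in $\mathcal J$ with weight $1/j$. Make at most $R$ passes through the following steps, with fresh samples each time.

1. For each anchor $p$, call $\mathrm{Measure}(p,\omega_p)$ to get means $X_s(p)$ and widths $w_s(p)$. Set $\sigma(s)=\beta+\|w_s\|_{\mathcal J}$.

2. Run $N$ rounds with uniformly random actions, obtaining states $x_i$, actions $b_i$ and labels $y_i$. For $\alpha\in\mathbb R^N$ define
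$$\rho_s(\alpha)=\sigma(s)+\Big\|X_s-\sum_i\alpha_iX_{x_i}\Big\|_{\mathcal J}+\sum_i|\alpha_i|\sigma(x_i),$$
$$\xi(\alpha)=\sqrt{2A\iota}\,\|\alpha\|_2+A\iota\|\alpha\|_\infty .$$
For each $s$, without using the $b_i$ or $y_i$, find $\alpha^s$ that minimizes the convex function $L\rho_s+\xi$ to within a factor of $2$. Let $c(s)$ be the value attained. Set
$$Z_s(a)=A\sum_i\alpha_i^sy_i\mathbf 1\{b_i=a\},\qquad \bar Q(s,a)=\mathrm{clip}_{[0,1]}\big(Z_s(a)+c(s)\big).$$

3. Choose $p_s$ by the rule, where "greedy" means a point mass at a maximizer of $\bar Q_s$. Call $\mathrm{Measure}(p,1)$ to get $Y(s)$ and $w(s)$. If $\langle p_s,\bar Q_s\rangle>Y(s)+w(s)+2c(s)$, the restriction of $p_s$ to $\{a:\bar Q(s,a)>0\}$ is a *witness*.

4. For each $s$, draw an independent uniformly random ordering $a_{s,1},\dots,a_{s,A}$. For each $j$, call Measure with the actions $a_{s,j}$ and weight $1/j$. If a mean minus its width exceeds $\bar Q(s,a_{s,j})$, the point mass at $a_{s,j}$ is a witness.

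5. If there is no witness, return $\bar Q$, $(p_s)$ and $\Delta=\min\{1,2c+2w\}$. Otherwise add one witness to $\mathcal J$ with weight $1/R$.

If the passes run out, return $\bar Q\equiv1$, $\Delta\equiv1$ and the last $(p_s)$.

**Algorithm 2: Online RL with an unknown grouping.**

Let $K=\lceil H\log A\rceil$. For $t=H,\dots,1$, construct $\hat\pi_t$ as follows.

1. Let $\pi^1$ be uniform at steps $1,\dots,t-1$.
2. For $k=1,\dots,K$:
   - Run greedy Certify at step $t$. Roll in with $\pi^k$, roll out with $\hat\pi_{t+1:H}$, and use the return from step $t$ onward as the label. Call the output actions $a^k(s)$, and call the output $\Delta$ by the name $V_t^k$.
   - For $h=t-1,\dots,1$, run Certify at step $h$ with the fixed rule $\pi_h^k$. Roll in with $\pi^k$ and use the label $V_{h+1}^k(s_{h+1})$. From the output $\bar Q_h^k$, set
   $$V_h^k(s)=\sum_a\pi_h^k(a|s)\bar Q_h^k(s,a),\qquad \pi_h^{k+1}(a|s)=\frac{\pi_h^k(a|s)\,\bar Q_h^k(s,a)}{V_h^k(s)} .$$
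   If $V_h^k(s)=0$, leave the policy at $s$ unchanged.
3. Set $\hat\pi_t(s)=a^k(s)$ for a $k$ that minimizes $V_t^k(s)$.

## 4 Main Results on Performance Evaluation

For a policy $\pi$, let $\mathrm{out}(\pi)=\Pr^\pi(a_h\notin\mathcal C_h\text{ for some }h)$.

**Theorem 1.** *Let Assumption 1 hold. Given $(d,\kappa,\beta,T,\delta)$, Algorithm 2 uses at most $T$ episodes and $\mathrm{poly}(S,A,H,T,\log(1/\delta))$ arithmetic operations. With probability at least $1-\delta$, its deterministic output $\hat\pi$ satisfies, for every policy $\pi$,*
$$J(\pi)-J(\hat\pi)\le\underbrace{\mathrm{out}(\pi)+\tilde O\big(H^2d\sqrt\kappa\,\beta\big)}_{\text{approximation error}}+\underbrace{\tilde O\left(\sqrt{\frac{H^7d^2(d\kappa S+A)}{T}}\right)}_{\text{estimation error}} .\tag{1}$$

The *approximation error* charges for deviation from rank $d$ and for the comparator's use of unusual actions. It vanishes if the structure is exact and $\pi$ uses only actions of leverage at most $\kappa$. The other actions may have arbitrary leverage, and the learner is not told which they are.

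The *estimation error* has two sources. The term in $\kappa S$ pays for locating each state in the latent space. The term in $A$ pays for learning what each action does. Up to factors of $d$ and $H$, this second cost is paid once for all states. With $\mu$-incoherent exact structure, $\hat\pi$ is $\varepsilon$-optimal after $\tilde O(H^7d^2(\mu d^2S+A)/\varepsilon^2)$ episodes.

With more access to the MDP, only the action values need to have low rank.

**Theorem 2.** *In each case below, a polynomial-time algorithm using $T$ episodes has the stated guarantee with probability at least $1-\delta$.*

*(a) Suppose that, for every $h$ and every deterministic policy, the matrix of action values at step $h$ is entrywise within $\beta$ of a matrix of rank at most $d$. Given any reference policy $\pi_0$, let $C_\pi=\max_h\sum_s\nu_h^\pi(s)^2/\nu_h^{\pi_0}(s)$. Then, for every $\pi$,*
$$J(\pi)-J(\hat\pi)\le\sqrt{C_\pi}\cdot\tilde O\left(Hd^{3/2}\beta+\sqrt{\frac{H^3d^2(d^2S+A)}T}\right).$$

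*(b) Suppose that these matrices are $(d,\kappa,\beta)$-grouped on $\mathcal A$, and that an episode may be started at any step and state. Then*
$$\max_h\|V_h^*-V_h^{\hat\pi}\|_\infty\le\tilde O\left(Hd\sqrt\kappa\,\beta+\sqrt{\frac{H^3d^2(d\kappa S+A)}T}\right).$$

When $H=1$ we have $C_\pi=1$. So part (a) learns every rank-$d$ contextual bandit, under any context distribution, from $\tilde O(d^2(d^2S+A)/\varepsilon^2)$ samples.

**Comparison with Sam et al. (2023) and Stojanovic et al. (2024).** Both works need a generative model, which Theorem 1 does not. In exchange, Theorem 1 asks for low rank of all backups, as in the low-rank transition model of Sam et al. Theorem 2(b) uses their access model and needs neither a condition number nor state incoherence.

Our leverage condition follows from bounded spikiness and condition number. If $M$ has rank $d$ and row space $U$, then
$$\tau_U(a)\le A\|Me_a\|_2^2/\sigma_d(M)^2\le d\,\zeta^2\chi^2,$$
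where $\zeta=\sqrt{SA}\max_{s,a}|M(s,a)|/\|M\|_F$ and $\chi=\sigma_1(M)/\sigma_d(M)$. The converse fails, since leverage does not depend on the singular values.

**Comparison with Li et al. (2023).** Their sample complexity is proportional to $S$ times the number of groups, for a given partition. Proposition 1 shows that this is impossible for an unknown partition, even one with two groups. For hard groups of size at least $A/\kappa$, keeping $\tilde O(\kappa)$ random actions already works, and gives a better bound than (1). That shortcut fails for soft groups, where the best action may be unique.

## 5 Performance-Complexity Trade-off

Larger $d$ and $\kappa$ allow smaller $\beta$ and $\mathrm{out}(\pi)$, but they increase the estimation error. Let $\mathcal E_T(d,\kappa,\beta,\mathcal C,\pi)$ denote the right side of (1). The best balance is
$$\inf\big\{J^*-J(\pi)+\mathcal E_T(d,\kappa,\beta,\mathcal C,\pi)\big\},\tag{P}$$
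where the infimum is over all policies and all parameters for which Assumption 1 holds. It ranges over every partition of $\mathcal A$ and every soft grouping.

### 5.1 Practical Method

Algorithm 2 depends on the grouping only through three numbers, so (P) needs no search over groupings. Form the grid of triples with
$$d\le\kappa\ \text{ in }\ \{\min(2^i,A):i\ge0\},\qquad \beta\in\{2^{-i}:0\le i\le\lceil\log_2T\rceil\}.$$
Divide half of the episodes equally among runs of Algorithm 2, one for each triple. Divide the other half equally among their outputs, and return the policy with the highest average return.

### 5.2 Performance Analysis of the Practical Method

**Corollary 1.** *In every MDP, this method takes only $T$ and $\delta$ as parameters and runs in polynomial time. With probability at least $1-2\delta$, its loss $J^*-J(\hat\pi)$ is at most (P), with a larger polylogarithmic factor in $\mathcal E_T$.*

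The proof is in Appendix C.

## 6 Proof Sketch of Main Theorem and Tightness Analysis

**Proof sketch.** Certify expresses row $s$ as a combination of sampled rows. The residual lies in $U$, so if it is small on the anchors, it is small on every action of low leverage. An exchangeability argument shows that a typical row has a combination with small coefficients. This argument uses only the rank, which is why no singular value appears. Errors on high-leverage actions produce witnesses, and a determinant argument limits their number.

The resulting bounds are narrow only on average under the roll-in policy. Algorithm 2 transfers this guarantee to every comparator. The multiplicative updates telescope, and Hölder's inequality then shows that the geometric mean of $V_h^1,\dots,V_h^K$ is nearly a supermartingale under any policy that stays in the sets $\mathcal C_h$. This takes $K=O(H\log A)$ iterations. It matters that $K$ does not grow with $S$, because each iteration already costs order $\kappa S+A$ episodes.

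**Tightness analysis.**

**Proposition 1.** *Let $S$ be a power of two, $A$ even, $5\le\kappa\le A$, $H=1+\log_2S$, $d=2$ and $\mathcal C_h=\mathcal A$. There is an absolute constant $c_0>0$ such that the following hold for every algorithm using $T$ episodes, even if it may start them anywhere.*

1. *On some MDP satisfying Assumption 1 with $\beta=0$, its expected loss is at least $c_0\min\{1,\sqrt{(\kappa S+A)/T}\}$.*
2. *If $T\le SA$ and $\beta\le1/(3\sqrt\kappa)$, then on some MDP satisfying Assumption 1, its expected loss is at least $c_0\sqrt\kappa\,\beta$.*

Thus both $\tilde O$ terms in (1) are optimal up to powers of $d$, $H$ and logarithms. For the term in $\beta$, this holds in the regime $T\le SA$.

## 7 Conclusion and Discussion

An agent can learn a latent grouping of its actions while it explores, at a cost proportional to $\kappa S+A$ instead of $SA$. It needs no simulator and no candidate list, and it can adapt to the best grouping.

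We do not claim that our powers of $d$ and $H$ are optimal, and our guarantees concern the final policy, not cumulative regret. Two questions remain open here. One is whether regret of order $\sqrt{(\kappa S+A)T}$ is attainable. The other is whether Theorem 1 holds when only the action values of policies have low rank.

## Appendix A: Additional Notations

Write $\|f\|_\nu^2=\sum_s\nu(s)f(s)^2$ and
$$\eta=500\left(\iota d\sqrt\kappa\,\beta+\iota^2\sqrt{\frac{d^2\kappa S+dA}{N}}\right).$$

The anchor weights sum to at most $2+\log A\le\iota$, and $A+R\le N$. Steps 1 and 4 of a pass therefore use at most $(\iota+1)N$ rounds each. A pass uses at most $3\iota N$ rounds, and a call to Certify uses at most $3d\iota^2N$.

For a procedure that makes at most $m$ calls, let $N$ be the largest multiple of $4A\iota$ with $3d\iota^2Nm\le T$. If $N=0$, the claimed error bound exceeds $1$ and any policy may be returned. Otherwise $N\ge T/(6d\iota^2m)$, so
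$$\eta=\tilde O\Big(d\sqrt\kappa\,\beta+\sqrt{md^2(d\kappa S+A)/T}\Big).\tag{2}$$

## Appendix B: Proof of Theorem 1

### B.1 Tightness Example: Proof of Proposition 1

We use the standard bandit argument of Auer et al. (2002). Consider $n\ge2$ Bernoulli arms. One unknown arm has mean $\frac12+\theta$ with $\theta\le\frac14$, and the rest have mean $\frac12$. Let $T_i$ be the number of pulls of arm $i$, and let $q_i$ be the mass that the output puts on it. Let $\mathbb E_i$ refer to the instance in which arm $i$ is best, and $\mathbb E_0$ to the instance with all means $\frac12$.

One pull of arm $i$ contributes divergence at most $4\theta^2$. Pinsker's inequality gives $\mathbb E_iq_i\le\mathbb E_0q_i+\sqrt{2\theta^2\mathbb E_0T_i}$. The average over $i$ is at most $1/n+\sqrt{2\theta^2T/n}$. Hence
$$T\le n/(32\theta^2)\ \Longrightarrow\ \text{some instance has expected loss at least }\theta/4.\tag{3}$$

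Let steps $1,\dots,H-1$ form a deterministic binary tree with $S$ leaves and no rewards, reusing state names between steps. Half of the actions go left and half go right. At these steps every row of $P_hV$ is constant on the two halves, so the rank is at most $2$ and every leverage is $2$. Step $H$ gives a Bernoulli reward, so an episode makes at most one pull.

*The term $\kappa S$.* Split $\mathcal A$ into $\lfloor\kappa/2\rfloor$ blocks, each of size at least $A/\kappa$. Give one leaf-block pair mean $\frac12+\theta$ and all others mean $\frac12$. The special block and its complement form a hard grouping with leverage at most $\kappa$. Here $n=S\lfloor\kappa/2\rfloor$.

*The term $A$.* Give every leaf the reward row $\frac12\mathbf 1+\theta e_{a^*}$. Its span has leverage at most $9/4$. Here $n=A$.

Taking $\theta=\min\{1/4,\sqrt{n/(32T)}\}$ in the larger of these two families proves part 1.

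*The term $\sqrt\kappa\beta$.* Put $m=(\kappa-1)/4\ge1$ and $\theta=\beta\sqrt m$. Give a single leaf-action pair $(s^*,a^*)$ mean $\frac12+\theta$ and all others mean $\frac12$.

Choose $z\in\{\pm1\}^{\mathcal A}$ with mean zero and $z(a^*)=1$. Let $v=e_{a^*}+z/\sqrt m$ and $U=\mathrm{span}\{\mathbf 1,v\}$. The special row is within $\beta$ of $\frac12\mathbf 1+\theta v$, and the other rows lie in $U$. The entries of $v$ have variance at least $1/m$ and lie within $2$ of their mean. Thus $\tau_U\le1+4m=\kappa$. Since $n=SA$ and $\theta^2\le1/36$, (3) proves part 2. $\square$

### B.2 Proof of Theorem 1

The proof rests on two lemmas, proved in B.3 and B.4.

**Lemma 1 (Estimation).** *Let $M\in[0,1]^{S\times A}$ be $(d,\kappa,\beta)$-grouped on $\mathcal C$. With probability at least $1-\delta/T$, the output of Certify satisfies:*

- *(a) $\bar Q(s,a)\ge M(s,a)$ for all $s$ and all $a\in\mathcal C$;*
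- *(b) $\langle p_s,\bar Q_s-M_s\rangle\le\Delta(s)$ for all $s$;*
- *(c) $\|\Delta\|_\nu\le\eta$;*
- *(d) $\|g\|_\nu\le\eta$, where $g(s)=\max_a(M(s,a)-\bar Q(s,a))_+$.*

Let $E_h$ be the event that $a_j\in\mathcal C_j$ for all $j\le h$, with $E_0$ the sure event. Let $D_t=\min_kV_t^k$, as computed during the construction of $\hat\pi_t$.

**Lemma 2 (Exploration).** *If every call to Certify satisfies (a)–(c), then for every $t$ and every policy $\pi$,*
$$\mathbb E^\pi[\mathbf 1_{E_{t-1}}D_t(s_t)]\le eH\eta .$$

Algorithm 2 makes at most $m=H^2K\le T$ calls. Conditional on the past, each call has a fixed roll-in distribution and a fixed matrix. That matrix is either $P_hV_{h+1}^k$ or $Q_t^{\hat\pi}=r_t+P_tV_{t+1}^{\hat\pi}$, and the value functions here lie in $[0,1]$. So Assumption 1 and Lemma 1 apply, and all calls succeed with probability at least $1-\delta$. Assume that they do.

Consider the $k$-th greedy call at step $t$, with output $\bar Q$. For $a\in\mathcal C_t$, properties (a) and (b) give
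$$Q_t^{\hat\pi}(s,a)\le\bar Q(s,a)\le\bar Q(s,a^k(s))\le Q_t^{\hat\pi}(s,a^k(s))+V_t^k(s).$$
Choosing the minimizing $k$ yields
$$Q_t^{\hat\pi}(s,a)-V_t^{\hat\pi}(s)\le D_t(s)\qquad(a\in\mathcal C_t).\tag{4}$$

Let $\pi'$ follow $\pi$ until $\pi$ first proposes an action outside $\mathcal C_h$, and follow $\hat\pi$ from that step on. Returns lie in $[0,1]$, so $J(\pi)\le J(\pi')+\mathrm{out}(\pi)$.

The performance difference identity (Kakade and Langford, 2002) states that
$$J(\pi')-J(\hat\pi)=\sum_t\mathbb E^{\pi'}\big[Q_t^{\hat\pi}(s_t,a_t)-V_t^{\hat\pi}(s_t)\big].$$
The summands vanish from the switch onward. By (4) and Lemma 2,
$$J(\pi')-J(\hat\pi)\le\sum_t\mathbb E^\pi[\mathbf 1_{E_t}D_t(s_t)]\le eH^2\eta .$$
Substituting (2) with $m=\tilde O(H^3)$ gives (1).

The only nontrivial computation is the convex minimization in Step 2. The objective is an explicit sum of norms and a constant. It is at least $1/\sqrt N$ by (6) below, it is at least $\|\alpha\|_2$, and it is polynomially bounded at $\alpha=0$. It therefore suffices to minimize it to additive error $1/\sqrt N$ over a ball of polynomial radius, which takes polynomial time. $\square$

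### B.3 Estimation: Proof of Lemma 1

Fix $U$ and $M^\circ$ from the definition of a grouped matrix. We assume that the conclusion of Lemma 3 holds for every call to Measure, and that the conclusion of Lemma 4 holds. Both lemmas are in B.5. Failure probabilities are added up at the end.

**Step 1: the error decomposition.** Fix a pass. By Lemma 3,
$$\|X_s-M_s^\circ\|_{\mathcal J}\le\sigma(s),\qquad \|\sigma\|_\nu\le\bar\sigma:=\beta+\iota\sqrt{8S/N}.\tag{5}$$
The first anchor has weight $1$ and is measured in $N$ rounds, so always
$$\sigma(s)\ge\max\{\beta,1/\sqrt N\}.\tag{6}$$

Write $\rho_s=\rho_s(\alpha^s)$ and $\xi_s=\xi(\alpha^s)$, so that $c(s)=L\rho_s+\xi_s$. Define
$$u_s=M_s^\circ-\sum_i\alpha_i^sM_{x_i}^\circ\in U .$$
The triangle inequality and (5) bound $\|u_s\|_{\mathcal J}$. The bound $|M^\circ|\le2$ and (6) control $\|u_s\|_\infty$. Together they give
$$\|u_s\|_{\mathcal J}\le\rho_s,\qquad\|u_s\|_\infty\le2(1+\|\alpha^s\|_1)\le2\sqrt N\rho_s.\tag{7}$$

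Condition on the anchor measurements and on $x_1,\dots,x_N$. This fixes $\alpha^s$. The variables $A\alpha_i^sy_i\mathbf 1\{b_i=a\}$ are then independent. The $i$-th has mean $\alpha_i^sM(x_i,a)$ and variance at most $A(\alpha_i^s)^2$, and it lies in an interval of length $A|\alpha_i^s|$. By Bernstein's inequality, except with probability $2SAe^{-\iota}$,
$$\Big|Z_s(a)-\sum_i\alpha_i^sM(x_i,a)\Big|\le\xi_s\qquad\text{for all }s,a .$$
By (6), $\beta(1+\|\alpha^s\|_1)\le\rho_s$. Hence
$$\|M_s-Z_s-u_s\|_\infty\le\xi_s+\rho_s.\tag{8}$$

For $a\in\mathcal C$, Lemma 4 and (7) give $|u_s(a)|\le(L-1)\rho_s$. Then (8) gives $M(s,a)\le Z_s(a)+c(s)$. Since $M\le1$, property (a) follows.

**Step 2: the radii are small on average.** Condition on the anchor measurements, so that $\sigma$ is a fixed function. Split $x_1,\dots,x_N$ into $4A\iota$ blocks of length $n=N/(4A\iota)$. For a state $s$ and a block $z_1,\dots,z_n$, define
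$$F_s=\min\Big\{2L\Big(\sigma(s)+\sum_i|\alpha_i|\sigma(z_i)\Big)+3\|\alpha\|_2\ :\ \sum_i\alpha_iM_{z_i}^\circ=M_s^\circ\Big\},$$
with $F_s=\infty$ if the constraint is infeasible. Let $f(s)=\mathbb E\min\{1,F_s\}$, the expectation being over an i.i.d. block from $\nu$.

We first bound $\|f\|_\nu$. Draw $z_0,\dots,z_n$ i.i.d. from $\nu$. Let $\Pi$ be the orthogonal projector in $\mathbb R^{n+1}$ onto the column space of the matrix with rows $M_{z_0}^\circ,\dots,M_{z_n}^\circ$. Then $\operatorname{tr}\Pi\le d$ and $M_{z_0}^\circ=\sum_{i=0}^n\Pi_{0i}M_{z_i}^\circ$.

If $\Pi_{00}\le\frac12$, the coefficients $\alpha_i=\Pi_{0i}/(1-\Pi_{00})$, $i\ge1$, are feasible for $s=z_0$. Because $\sum_{i\ge0}\Pi_{0i}^2=\Pi_{00}$, they satisfy
$$\|\alpha\|_2^2=\frac{\Pi_{00}}{1-\Pi_{00}}\le2\Pi_{00}.$$
Put $\Gamma=\sum_{i=0}^n\sigma(z_i)^2$. The Cauchy–Schwarz inequality gives
$$\min\{1,F_{z_0}\}\le2L\sigma(z_0)+2L\sqrt{2\Pi_{00}\Gamma}+3\sqrt{2\Pi_{00}} .$$
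This also holds when $\Pi_{00}>\frac12$, since the last term then exceeds $1$.

By exchangeability,
$$\mathbb E\,\Pi_{00}\le\frac d{n+1},\qquad \mathbb E[\Pi_{00}\Gamma]=\frac{\mathbb E[\Gamma\operatorname{tr}\Pi]}{n+1}\le d\bar\sigma^2 .$$
The inequalities of Jensen and Minkowski now give
$$\|f\|_\nu\le5L\sqrt d\,\bar\sigma+5\sqrt{d/n}.\tag{9}$$

Next we show that, except with probability $Se^{-\iota}$,
$$\min\{1,c(s)\}\le8f(s)\qquad\text{for all }s.\tag{10}$$
This is trivial if $f(s)\ge\frac12$. Otherwise Markov's inequality shows that each block has $F_s\le2f(s)$ with probability at least $\frac12$. By Hoeffding's inequality, at least $A\iota$ of the $4A\iota$ blocks have this property, except with probability $e^{-A\iota/2}\le e^{-\iota}$.

Take the minimizers $\alpha^{(b)}$ from $A\iota$ such blocks, extend them by zeros, and let $\bar\alpha$ be their average. Then $\sum_i\bar\alpha_iM_{x_i}^\circ=M_s^\circ$, so (5) gives
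$$L\rho_s(\bar\alpha)\le2L\Big(\sigma(s)+\sum_i|\bar\alpha_i|\sigma(x_i)\Big)\le2f(s).$$
The blocks are disjoint, so
$$\xi(\bar\alpha)\le(\sqrt2+1)\max_b\|\alpha^{(b)}\|_2\le2f(s).$$
The minimum of $L\rho_s+\xi$ is thus at most $4f(s)$. This proves (10).

**Step 3: some pass has no witness.** We claim that a witness $p$ found at state $s$ satisfies
$$|\langle p,u_s\rangle|>(L-1)\rho_s.\tag{11}$$

Suppose it comes from Step 3 of the algorithm. Lemma 3 gives $\langle p_s,\bar Q_s-M_s\rangle>2c(s)$. Where $\bar Q=0$ we have $\bar Q-M\le0$, and elsewhere $\bar Q\le Z+c$. Hence $\langle p,Z_s-M_s\rangle>c(s)$.

Suppose instead that it is a point mass at $a$ from Step 4. Lemma 3 gives $M(s,a)>\bar Q(s,a)$. Then $\bar Q(s,a)<1$, so $\bar Q(s,a)\ge Z_s(a)+c(s)$. Hence $M(s,a)-Z_s(a)>c(s)$.

In both cases (8) yields (11).

Now suppose that all $R$ passes add a witness. Let $q_j$ be the orthogonal projection of the $j$-th witness onto $U$, so that $\|q_j\|_2\le1$. On $U$ define
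$$\Lambda_j=\frac{I}{4AN}+\sum_{i<j}q_iq_i^\top .$$
Let $u$ and $\rho$ be the quantities $u_s$ and $\rho_s$ associated with the $j$-th witness. The earlier witnesses are anchors of weight $1/R$, so (7) gives $\langle q_i,u\rangle^2\le R\rho^2$ for $i<j$. It also gives $\|u\|_2^2\le4AN\rho^2$. Since $L\ge2R$,
$$u^\top\Lambda_ju\le(1+R^2)\rho^2\le(L-1)^2\rho^2<\langle q_j,u\rangle^2 .$$
By Cauchy–Schwarz, $q_j^\top\Lambda_j^{-1}q_j>1$, so $\det\Lambda_{j+1}\ge2\det\Lambda_j$.

The eigenvalues of $\Lambda_{R+1}$ are at most $R+1/(4AN)$. Therefore $2^R\le(1+4ANR)^d$, which implies $2^\iota\le1+4A^2T\iota$. This is false when $C_0$ is large.

**Step 4: the final pass.** In a pass with no witness, Lemma 3 gives
$$\langle p_s,\bar Q_s\rangle\le Y(s)+w(s)+2c(s)\le\langle p_s,M_s\rangle+2w(s)+2c(s).$$
Also $\langle p_s,\bar Q_s-M_s\rangle\le1$. This proves (b).

By (10), $\Delta\le16f+2w$. Lemma 3 and (9) then give
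$$\|\Delta\|_\nu\le80L\sqrt d\,\bar\sigma+80\sqrt{4dA\iota/N}+2\iota\sqrt{8S/N}\le\eta,$$
which is (c).

For (d), consider any pass and condition on everything before its Step 4. This fixes $g$. Put
$$\lambda(s)=N\nu(s)g(s)^2/(32\iota^2),$$
and for each $s$ fix an action that attains the maximum defining $g(s)$.

Suppose that this action has position $j<\lambda(s)$ in the ordering drawn for $s$. By Lemma 3, its width is less than $g(s)/2$, so it is a witness. The event $j<\lambda(s)$ has probability at least $\min\{1,(\lambda(s)-1)_+/A\}$, independently across states. If $\sum_s(\lambda(s)-1)_+\ge A\iota$, it therefore occurs for some $s$, except with probability $e^{-\iota}$.

Outside this exceptional event, a pass with no witness has $\sum_s\lambda(s)\le S+A\iota$. That is,
$$\|g\|_\nu^2\le32\iota^2(S+A\iota)/N\le\eta^2 .$$

**Failure probability.** There are at most $R\le A\iota$ passes, each with at most $2A+R+1$ calls to Measure. All the exceptional events together have probability $O(SA^2\iota^2e^{-\iota})$. This is at most $\delta/T$ when $C_0$ is large. $\square$

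### B.4 Exploration: Proof of Lemma 2

Fix $t$. Property (c) of the greedy call gives $\mathbb E^{\pi^k}V_t^k(s_t)\le\eta$. For $h<t$, properties (b) and (c) of the call at step $h$ give
$$\mathbb E^{\pi^k}V_h^k(s_h)\le\mathbb E^{\pi^k}V_{h+1}^k(s_{h+1})+\eta .$$
Consequently
$$\mathbb E\,V_1^k(s_1)\le H\eta\qquad\text{for every }k.\tag{12}$$

We claim that, for all $h<t$, $s$ and $a$,
$$\prod_{k=1}^K\bar Q_h^k(s,a)\le A\prod_{k=1}^KV_h^k(s).\tag{13}$$
This is trivial if a factor on the left is zero. Otherwise, induction on $k$ shows that all $\pi_h^k(a|s)$ and $V_h^k(s)$ are positive. The ratio of the two products then telescopes to $\pi_h^{K+1}(a|s)/\pi_h^1(a|s)$, which is at most $A$.

Let $W_h=\big(\prod_kV_h^k\big)^{1/K}$. For $h<t$ and $a\in\mathcal C_h$, apply Hölder's inequality, then property (a), then (13):
$$(P_hW_{h+1})(s,a)\le\prod_k(P_hV_{h+1}^k)(s,a)^{1/K}\le\prod_k\bar Q_h^k(s,a)^{1/K}\le A^{1/K}W_h(s).$$
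Since $A^{1/K}\le e^{1/H}$, every policy $\pi$ satisfies
$$\mathbb E^\pi[\mathbf 1_{E_h}W_{h+1}(s_{h+1})]\le e^{1/H}\,\mathbb E^\pi[\mathbf 1_{E_{h-1}}W_h(s_h)].$$

Iterate this inequality over $h$ and use $D_t\le W_t$. Hölder's inequality and (12) then give
$$\mathbb E^\pi[\mathbf 1_{E_{t-1}}D_t(s_t)]\le e\,\mathbb E\,W_1(s_1)\le e\prod_k\big(\mathbb E\,V_1^k(s_1)\big)^{1/K}\le eH\eta .\qquad\square$$

### B.5 Supplemental Lemmas of Theorem 1

**Lemma 3.** *Except with probability $3Se^{-\iota}$, the means $Y(s)$ and widths $w(s)$ returned by $\mathrm{Measure}(p,\omega)$ satisfy, for all $s$,*
$$|Y(s)-\langle p_s,M_s\rangle|\le w(s),\qquad \nu(s)\,\omega\,w(s)^2\le8\iota^2/N .$$

*Proof.* Condition on the states drawn. If $n_s\ge1$, Hoeffding's inequality bounds the error by $\sqrt{\iota/(2n_s)}\le w(s)$, except with probability $2e^{-\iota}$. If $n_s=0$, then $w(s)\ge1$.

The count $n_s$ is binomial with mean $m\ge\omega N\nu(s)$. If $m\ge8\iota$, the Chernoff bound gives $n_s\ge m/2$, except with probability $e^{-\iota}$. If $m<8\iota$, then $1>m/(8\iota)$. In both cases $1+n_s\ge m/(8\iota)$, which gives the second claim. $\square$

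**Lemma 4.** *Except with probability $A(2A+1)e^{-\iota}$ over the initial ordering, all $u\in U$ and $a\in\mathcal C$ satisfy $|u(a)|\le(L-1)\|u\|_{\mathcal J}$.*

*Proof.* A set of the form $\{a:|u(a)|>1\}$ with $u\in U$ is determined by which of $2A$ affine functions on $U$ are positive at $u$. These sign patterns have VC dimension at most $d$. By Sauer's lemma there are at most $(2A+1)^d$ such sets.

The first $j$ actions of the ordering miss a fixed set $B$ with probability at most $e^{-j|B|/A}$. Take a union bound over the sets and over $j\le A$. Except with probability $A(2A+1)^de^{-d\iota}\le A(2A+1)e^{-\iota}$, every such set missed by the first $j$ actions has $|B|/A\le d\iota/j$.

By homogeneity, assume $\|u\|_{\mathcal J}\le1$. Then $u(a_i)^2\le i$ for all $i$. So $B_j=\{a:u(a)^2>j\}$ is missed by the first $j$ actions, and $B_A$ is empty. Therefore
$$\frac1A\sum_au(a)^2\le1+\sum_{j=1}^{A-1}\frac{|B_j|}A\le1+d\iota(1+\log A)\le2d\iota^2 .$$
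For $a\in\mathcal C$, the leverage bound gives $|u(a)|\le\iota\sqrt{2\kappa d}\le L-1$. $\square$

## Appendix C: Proofs of Theorem 2 and Corollary 1

In both parts of Theorem 2 we construct $\hat\pi_H,\dots,\hat\pi_1$ in this order. At step $t$ we apply greedy Certify to $M=Q_t^{\hat\pi}$, with returns as labels.

**Proof of Theorem 2(a).** The matrix $M$ is $(d,d,\beta)$-grouped on the empty set. Make one call with $\kappa=d$, rolling in with $\pi_0$, and let $\hat\pi_t$ be its greedy output. By the definition of $g$ and Lemma 1(b),
$$\max_aM(s,a)-M(s,\hat\pi_t(s))\le g(s)+\Delta(s).$$
By Cauchy–Schwarz and Lemma 1(c) and (d), the right side has expectation at most $2\sqrt{C_\pi}\,\eta$ under $\nu_t^\pi$. The performance difference identity gives $J(\pi)-J(\hat\pi)\le2H\sqrt{C_\pi}\,\eta$. Apply (2) with $m=H$. $\square$

**Proof of Theorem 2(b).** Let $K'=\lceil\log(2S)\rceil$ and let $\nu^1$ be uniform on $\mathcal S$. For $k=1,\dots,K'$, call Certify with states drawn from $\nu^k$, obtaining $a^k$ and $\Delta^k>0$. Then set $\nu^{k+1}\propto\nu^k\Delta^k$.

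Telescoping as in (13), and using Lemma 1(c),
$$\prod_k\Delta^k(s)\le S\prod_k\mathbb E_{\nu^k}\Delta^k\le S\eta^{K'}.$$
Hence $\min_k\Delta^k(s)\le e\eta$ for every $s$.

Set $\hat\pi_t(s)=a^k(s)$ for a minimizing $k$. As in (4), no action has advantage greater than $e\eta$ over $\hat\pi$ at step $t$. Summing over steps gives $V_h^*-V_h^{\hat\pi}\le eH\eta$ everywhere. Apply (2) with $m=HK'$. $\square$

**Proof of Corollary 1.** Fix a tuple whose value is within $1/T$ of the infimum in (P), and round $(d,\kappa,\beta)$ up to the grid. Assumption 1 remains true. The values $d$ and $\kappa$ at most double, and $\beta$ becomes at most $2\beta+1/T$.

The grid has $\tilde O(1)$ points. By Theorem 1, with probability at least $1-\delta$, the run for this triple achieves the value of the tuple, up to polylogarithmic factors in the two $\tilde O$ terms.

By Hoeffding's inequality, with probability at least $1-\delta$, all the average returns used for selection are accurate to $\tilde O(T^{-1/2})$. The estimation error in (1) absorbs this selection error and the terms in $1/T$. $\square$
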